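\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{claim}[theorem]{Claim}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Rational Competitive Analysis in Repeated Games:
Counterexamples and a Short Proof of a Corrected Folk Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tennenholtz's folk theorem concerns finitely repeated two-agent games with
distinct non-negative payoffs, in which each agent's highest payoff is at
least twice its second highest. It says that regret against an opponent who
avoids dominated strategies is minimized by playing the one-shot minimax
regret action, discarding the opponent's dominated actions only in the last
iteration. We show that this statement is false, so that it cannot be proved
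at full strength. We then derive corrected versions from one inequality. If
regret is measured one iteration at a time, the theorem holds outside an
explicit boundary case. If regret is summed along the actual play, it holds
when the agent has at least three actions. Both results extend to sequences
of games and to random games. For the original definition of regret, and an
agent with at least four actions in a repeated game, we determine exactly
when the conclusion holds.
\end{abstract}

\section{Introduction}

Competitive analysis \cite{BE} judges a decision by comparing it with the best
decision in hindsight. In its additive form, the difference between the two
payoffs is called regret, and a {\em competitive} strategy is one whose worst
regret is least. Tennenholtz \cite{Ten} proposed that when the environment is
another agent, the worst case be taken only over that agent's undominated
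strategies. The resulting strategies are called {\em rationally competitive}.

The main general result of \cite{Ten} is its Theorem 5.1. Take a two-agent game
with distinct non-negative payoffs, in which each agent's highest payoff is at
least twice its second highest, and repeat it $l$ times. The theorem asserts
that it is rationally competitive to play a competitive action $l-1$ times and
then a rationally competitive action once. Theorems 5.2 and 5.3 of \cite{Ten}
assert the same for sequences of games and for randomly drawn games. The first
theorem comes with a proof sketch, and the other two are stated without proof.
We know of no later proof or correction.

The aim of this work was a simpler proof at full strength. That aim cannot be
met, because the theorem is false, and so are its two generalizations. There
are two obstacles. The first is a tie. When the ratio of the two highest
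payoffs is exactly 2, the opponent may have just one undominated strategy, and
the recommended play need not be a best response to it. The second concerns
the meaning of regret. The sketch in \cite{Ten} considers one iteration at a
time, whereas the definition there compares entire strategies. Under that
definition an agent also regrets the favors that it might have received later
had it acted differently. We show that no larger constant in place of 2
removes this obstacle.

What remains true has a short proof. A trader who makes a poor move today may
be doing so in the hope of being rewarded tomorrow. If the move costs at most
$s$ and the reward is worth at least $s$, then, ties apart, the move cannot be
ruled out. This use of a reward is the idea of the sketch in \cite{Ten}. We
apply it at the first point where two strategies disagree, and obtain one
inequality that serves for repeated games, sequences and random games alike.
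The inequality needs the factor 2 only for the opponent, and does not depend
on where the second highest payoff lies.

Comparing a rewarded continuation with a punished one at a first disagreement
is a known technique for games on graphs. It is used by Brenguier, P\'erez,
Raskin and Sankur \cite[Lemma 6 and Theorem 11]{BPRS}, who build on Berwanger
\cite{Ber}; see \cite{BGRS} for simultaneous moves. Regret between entire
strategies was studied by Halpern and Pass \cite{HP}, notably in the repeated
prisoner's dilemma, and by Filiot, Le Gall and Raskin \cite{FLR}. The latter
observe that the worst opponent cooperates off the path of play, and that
minimizing regret in a game can conflict with minimizing it in a sub-game.
These ideas underlie our Claim \ref{robust} and Theorem \ref{strategic}. The
distinction that we draw between hindsight and strategic regret parallels the
one between external and policy regret \cite{ADMM}. Our proofs do not rely on
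any result of these papers.

Section 2 gives the definitions and section 3 the counterexamples. In section
4 we prove the corrected folk theorems. In section 5 we return to the original
definition of regret.

\section{Regret in repeated games}

All games are finite, and all strategies are pure. A strategy {\em dominates}
another if it earns at least as much against every strategy of the other
agent, and more against some. A strategy is {\em rational} if no strategy
dominates it. We take the point of view of agent 1, who chooses rows; agent 2
chooses columns.

\begin{definition}
In a {\em sequence of games} $(G_1,\ldots,G_l)$, the game $G_t$ is played in
iteration $t$. Row $a$ and column $b$ yield $u_t(a,b)$ to agent 1 and
$v_t(a,b)$ to agent 2. A strategy assigns an action to each {\em history},
that is, to each list of the other agent's earlier actions. The payoffs $U$
and $V$ are the sums over all iterations. The {\em sub-games} are the
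sequences $(G_q,\ldots,G_l)$, each regarded as a game of its own. A
{\em repeated game} is a sequence whose games are all equal.
\end{definition}

We assume throughout that every $G_t$ has at least two rows,%
\footnote{In a repeated game with one row, agent 1 has only one strategy and
there is nothing to prove.}
and that each agent's payoffs within $G_t$ are distinct. We also assume the
following {\em gap condition}, for a fixed number $s\ge0$:
\begin{quote}
In every $G_t$, the highest payoff $h_t$ of agent 2 is at least $2s$, and all
its other payoffs lie in $[0,s]$.
\end{quote}
The hypotheses of \cite{Ten} imply this condition, with $s$ the largest of
agent 2's second highest payoffs. We call the row and the column of $h_t$ the
{\em peak row} and the {\em peak column}. The peak column is rational in
$G_t$, since it is the only best response to the peak row.

The regret of agent 1 in $G_t$ is
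$r_t(a,b)=\max_{a'}u_t(a',b)-u_t(a,b)$. We consider three ways of extending it
to a sequence.

\begin{definition}
Let strategies $\sigma$ and $\tau$ produce the play
$(a_q,b_q),\ldots,(a_l,b_l)$ in the sub-game $(G_q,\ldots,G_l)$.
\begin{enumerate}
\item The {\em stage regret} is $r_q(a_q,b_q)$.
\item The {\em hindsight regret} is $\sum_{t=q}^l r_t(a_t,b_t)$.
\item The {\em strategic regret} is
$\max_{\sigma'}U(\sigma',\tau)-U(\sigma,\tau)$.
\end{enumerate}
A strategy of agent 1 is {\em rationally competitive} for one of these notions
if, in every sub-game, it minimizes the worst regret against the rational
strategies of agent 2 in that sub-game.
\end{definition}

Strategic regret is what the definitions of \cite{Ten} literally give. Stage
regret is our formalization of the reasoning in the sketch there. Hindsight
regret is the usual comparison with an agent who knows in advance the sequence
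of columns that is actually played.

\begin{definition}
Let $C_t$ be the set of all columns of $G_t$ for $t<l$, and let $C_l$ be the
set of rational columns of $G_l$. Put
\[
\rho_t=\min_a\max_{b\in C_t}r_t(a,b).
\]
A {\em prescribed strategy} plays in iteration $t$, regardless of the history,
a row $p_t$ that attains this minimum.
\end{definition}

In these terms, the assertion of \cite{Ten} is that prescribed strategies are
rationally competitive.

\section{Two counterexamples}

Both games below satisfy all the hypotheses of Theorem 5.1 of \cite{Ten}, and
both are played twice. We write, for example, $TB$ for the strategy that plays
$T$ and then $B$ whatever happens.

\begin{claim}\label{tie}
If the game
\[
\begin{array}{c|cc}
 & L & R\\ \hline
T & (5,4) & (20,1)\\
B & (6,2) & (3,0)
\end{array}
\]
is played twice, then the prescribed strategy is not rationally competitive
for any of the three notions of regret.
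\end{claim}

\begin{proof}
The worst one-shot regrets of $T$ and $B$ are 1 and 17. The only rational
column is $L$, and the best response to it is $B$. So the prescribed strategy
is $TB$.

The strategy $LL$ dominates every other strategy that opens with $L$. It also
dominates every strategy that opens with $R$. Indeed, if agent 1 opens with
$T$, then $LL$ earns at least $4+2$ and the other strategy at most $1+4$. If
agent 1 opens with $B$, then $LL$ earns at least $2+2$ and the other at most
$0+4$. Hence $LL$ is the only rational strategy. Against it, in all three
senses, $TB$ has regret 1 and $BB$ has regret 0.
\end{proof}

This example rests on the equality $2+2=0+4$. The next one has positive
payoffs, and the ratio of the two highest payoffs is as large as we please.

\begin{claim}\label{robust}
Let $M\ge12$. If the game
\[
\begin{array}{c|cc}
 & L & R\\ \hline
T & (M,4) & (1,M+1)\\
B & (2,6) & (3,5)
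\end{array}
\]
is played twice, then the prescribed strategy is not rationally competitive
for strategic regret.
\end{claim}

\begin{proof}
Both columns are rational, and the worst one-shot regrets of $T$ and $B$ are 2
and $M-2$. So the prescribed strategy is $TT$.

Let $\tau$ open with $R$, and then play $R$ after $T$ and $L$ after $B$. A
strategy that differs from $\tau$ in its opening, or after $T$, does worse
than $\tau$ against $TT$. The strategy that differs only after $B$ does worse
against $BB$. Thus $\tau$ is rational. Against $\tau$, the strategy $TT$ earns
2 and $BT$ earns $3+M$, so $TT$ has regret at least $M+1$.

On the other hand, against any opponent, $TB$ falls short of any alternative
by at most 2 in the first iteration and by at most $M-2$ in the second. Its
worst regret is therefore at most $M$.
\end{proof}

\section{Stage and hindsight regret: folk theorems}

We first single out the boundary case that occurs in Claim \ref{tie}.

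\begin{definition}
A sequence with $l\ge2$ is {\em tight} if the payoffs of agent 2 satisfy both
of the following: some non-peak row of $G_{l-1}$ contains $0$ and $s$; and
some column of $G_l$ has exactly two entries, namely $s$ and $2s$.
\end{definition}

A sequence is not tight if agent 2's payoffs are positive, or if $h_l>2s$, or
if $G_l$ has at least three rows. If a sequence is not tight, then neither are
its sub-games.

\begin{definition}
Let $\tau$ be a strategy of agent 2, and let $w$ be a history in an iteration
$k<l$. An {\em exit} at $w$ is a non-peak row $a$ of $G_k$ such that, once
agent 1 has played $w$ and then $a$, the strategy $\tau$ plays only peak
columns.
\end{definition}

\begin{claim}\label{exit}
A rational strategy of agent 2 plays only columns of $C_l$ in the last
iteration. If the sequence is not tight, then the converse holds for every
strategy that has an exit at each history before the last iteration.
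\end{claim}

\begin{proof}
If a strategy plays a dominated column at some history of the last iteration,
then replacing it there by a dominating column gives a dominating strategy.

For the converse, let $\tau$ be as stated and let $\tau'\ne\tau$. We construct
a strategy $\sigma$ against which $\tau$ earns more than $\tau'$. Let $w$ be a
shortest history at which they differ, say in iteration $k$, where they play
$b$ and $b'$ respectively. The strategy $\sigma$ begins by playing the rows of
$w$, so that $\tau$ and $\tau'$ earn the same before iteration $k$.

Suppose that $k=l$. Since $b'$ does not dominate $b$ and payoffs are distinct,
some row $a$ has $v_l(a,b)>v_l(a,b')$. Let $\sigma$ play it.

Suppose that $k<l$. Then $\sigma$ plays an exit $a$. If it sees $b$, it
continues with peak rows, and $\tau$ earns $h_t\ge2s$ in each later iteration.
Otherwise it answers each column that $\tau'$ is about to play with the row
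that is worst for agent 2, and $\tau'$ earns at most $s$ in each later
iteration. (That column is determined by $\sigma$'s own earlier rows.) As $a$
is not the peak row,
\begin{align*}
V(\sigma,\tau)-V(\sigma,\tau')
&\ge v_k(a,b)-v_k(a,b')+(l-k)(2s-s)\\
&\ge -s+s=0.
\end{align*}
Here $s>0$, since row $a$ has two distinct entries in $[0,s]$. So equality
requires $k=l-1$, $v_k(a,b)=0$, $v_k(a,b')=s$, $h_l=2s$, and a column of $G_l$
whose least entry is $s$. The only entry of $G_l$ above $s$ is $h_l$, so that
column would consist of $s$ and $2s$, and the sequence would be tight.
\end{proof}

The corrected folk theorem now follows, for repeated games and for general
sequences at once.

\begin{theorem}\label{folk}
Given a sequence of games as in section 2, every prescribed strategy is
rationally competitive
\begin{enumerate}
\item for stage regret, if the sequence is not tight;
\item for hindsight regret, if every game has at least three rows.
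\end{enumerate}
\end{theorem}

\begin{proof}
The hypotheses pass to sub-games, so it is enough to treat the whole sequence.
A rational opponent plays in $C_t$ in each iteration $t$. Hence a prescribed
strategy has stage regret at most $\rho_1$ and hindsight regret at most
$\sum_t\rho_t$.

Now let $\sigma$ be any strategy of agent 1. Define successively
$a_t=\sigma(b_1,\ldots,b_{t-1})$ and a column $b_t\in C_t$ with
$r_t(a_t,b_t)\ge\rho_t$.

For (1), let $\tau$ play $b_1$ and then peak columns. Every non-peak row is an
exit, so $\tau$ is rational by Claim \ref{exit}. It gives $\sigma$ a stage
regret of at least $\rho_1$.

For (2), let $\tau$ play $b_t$ at the history $(a_1,\ldots,a_{t-1})$ for each
$t$, and the peak column at all other histories. In iteration $t<l$, any row
other than $a_t$ and the peak row is an exit. The sequence is not tight, so
$\tau$ is rational by Claim \ref{exit}. It gives $\sigma$ a hindsight regret
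of at least $\sum_t\rho_t$.
\end{proof}

By Claim \ref{tie}, the restriction in (1) cannot be dropped, and three rows
cannot be replaced by two in (2). The proof never uses advance knowledge of
future games, and so it applies to random games as well.

\begin{definition}
Fix a finite family of games that satisfy the assumptions of section 2 with a
common $s$. In a {\em random game}, each $G_t$ is drawn independently from the
family, every member having positive probability, and is announced before
iteration $t$. A history also records the games announced so far, and the
prescribed row $p_t$ depends on the announced game $G_t$.
\end{definition}

The way in which the draws are evaluated is left open in \cite{Ten}. In the
next theorem, domination may be understood in expectation or draw by draw, and
regret may be averaged or maximized over the draws.

\begin{theorem}\label{random}
Given a random game, every prescribed strategy is rationally competitive for
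stage regret if no sequence that can be drawn is tight, and for hindsight
regret if every game in the family has at least three rows.
\end{theorem}

\begin{proof}
We first check Claim \ref{exit}. The replacement in its first part loses on no
draw, and against a suitable strategy it gains on some draw. For the converse,
let $w$ again be a shortest history at which $\tau$ and $\tau'$ differ. Agent
1 plays the rows of $w$ as long as the draws agree with $w$, and arbitrary
rows otherwise, until it first reaches a history at which $\tau$ and $\tau'$
differ. From there it acts as in the proof of the claim, which requires only
the games already announced. On a draw where no such history is reached,
$\tau$ and $\tau'$ earn the same. On every other draw $\tau$ earns more, and
these include the draws that agree with $w$. So $\tau'$ does not dominate
$\tau$ in either sense.

In the proof of Theorem \ref{folk}, choose $a_t$ and $b_t$ as functions of
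$G_1,\ldots,G_t$. The resulting strategies $\tau$ have exits as before, and
are therefore rational. The upper and lower bounds in that proof then hold on
every draw, and hence also for the average and for the maximum.
\end{proof}

\section{Strategic regret in repeated games}

We now return to the literal definition. Consider a repeated game, and write
$u$ for agent 1's one-shot payoff. Call a row {\em safe} in iteration $t$ if
it maximizes
\[
m_t(a)=\min_{b\in C_t}u(a,b).
\]
In Claim \ref{robust} the prescribed strategy was improved by switching to the
safe row $B$ in the second iteration. This reflects a general rule.

\begin{theorem}\label{strategic}
Given a repeated game as in section 2, with $l\ge2$ and at least four rows:
\begin{enumerate}
\item In the whole game, the worst strategic regret against rational
strategies is minimized by playing a competitive row first and safe rows
afterwards.
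\item A prescribed strategy is rationally competitive for strategic regret if
and only if $p_t$ is safe in iteration $t$ for all $t=2,\ldots,l$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W(\sigma)\ge0$ be the worst strategic regret of $\sigma$ against rational
strategies. Put
\[
H_t=\max_a\max_{b\in C_t}u(a,b),\qquad
d(a)=\max_{a'\ne a}\max_b\,\bigl(u(a',b)-u(a,b)\bigr),
\]
\[
F(a_1,\ldots,a_l)=d(a_1)+\sum_{t=2}^l\bigl(H_t-m_t(a_t)\bigr).
\]
The worst one-shot regret of $a$ is $\max(0,d(a))$. Since payoffs are
distinct, $d$ is never zero, and it is negative for at most one row. So the
competitive rows are the minimizers of $d$, and $F$ is minimized exactly by a
competitive row followed by safe rows.

Given $\sigma$, let $a_1$ be its first row, and let $a_1'\ne a_1$ and $b_1$
attain $d(a_1)$. For $t\ge2$, let $a_t=\sigma(b_1,\ldots,b_{t-1})$, let
$b_t\in C_t$ attain $m_t(a_t)$, and let $a_t'$ and $b_t'\in C_t$ attain $H_t$.
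Let $\tau$ open with $b_1$, play $b_t$ after $(a_1,\ldots,a_{t-1})$ and $b_t'$
after $(a_1',\ldots,a_{t-1}')$, and play the peak column elsewhere. In
iteration $t<l$, any row other than $a_t$, $a_t'$ and the peak row is an exit.
So $\tau$ is rational by Claim \ref{exit}. Against $\tau$, the rows $a_t'$
earn $F(a_1,\ldots,a_l)$ more than $\sigma$ does. Hence
\begin{equation}\label{lower}
W(\sigma)\ge\max\bigl(0,F(a_1,\ldots,a_l)\bigr)\ge\max(0,\min F).
\end{equation}

Suppose first that $d$ is positive for all rows, and let $x=(x_1,\ldots,x_l)$
be a fixed list of rows. Against a rational strategy, an alternative to $x$
gains at most $d(x_1)$ in the first iteration, and at most $H_t-m_t(x_t)$ in
iteration $t\ge2$. Together with (\ref{lower}) this gives $W(x)=F(x)$, and $x$
minimizes $W$ if and only if it minimizes $F$.

Suppose next that $d(a^*)<0$. Then $a^*$ is the unique best response to every
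column, and so it is the unique prescribed row and the unique safe row in
every iteration. Let $x=(a^*,\ldots,a^*)$. Against a rational strategy, an
alternative that first departs from $x$ in iteration $k$ gains at most
$d(a^*)$ there, and at most $H_t-m_t(a^*)$ in each iteration $t>k$. Since
$H_t-m_t(a^*)\ge0$ for all $t$, we get $W(x)\le\max(0,F(x))$. As $x$ minimizes
$F$, it minimizes $W$ by (\ref{lower}).

This proves (1), and shows that a prescribed strategy minimizes $W$ if and
only if $p_2,\ldots,p_l$ are safe. If they are, then the same argument applies
in every sub-game with at least two iterations. In the last sub-game $p_l$ is
optimal by definition. This proves (2).
\end{proof}

\section{Conclusion}

The folk theorem of \cite{Ten} fails as stated, already for $2\times2$ games
played twice. Its idea, that a later reward can justify an early action, is
captured by the inequality in Claim \ref{exit}. That inequality gives the
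conclusion of the theorem for stage regret when the sequence is not tight, and
for hindsight regret when the agent has at least three actions. For strategic
regret, in repeated games where the agent has at least four actions, the
conclusion holds precisely when the prescribed actions after the first are
also safe. We have not characterized the games in which it holds for strategic
regret with two or three actions, or for hindsight regret with two.

\end{document}
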